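# Learning the Helmholtz Decomposition via Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector field learned with a convex combination of a divergence-free and a curl-free kernel comes already split into two parts. In this paper we ask how well these parts estimate the Helmholtz components of the target when the $n$ samples lie in a bounded window of $\mathbb R^d$. With Gaussian kernels the field is learned with squared error $n^{-1+o(1)}$, but we show that the minimax risk for its components has order $(\log\log n/\log n)^{d/2+1}$. We compute the leading constant, which depends on neither the window nor the noise level, and prove that every admissible spectral filter attains it. We also find the minimax order along a scale of radial kernels, and show that no radial kernel whose spectral density is bounded below near the origin improves on $(\log\log n/\log n)^{d+2}$. Finally, we exhibit gradient fields for which the two learned parts diverge while their sum converges. The threshold is a kernel $\sqrt2$ times wider than the target.

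## 1 Introduction

This paper concerns the problem of separating a vector field into its curl-free and divergence-free parts from scattered noisy measurements. Baldassarre et al (2011), following Macêdo and Castro (2008), learn a field by spectral filtering with a convex combination of two Gaussian matrix-valued kernels, one for each part. They prove an excess risk bound for the field, and point out that the two parts can be read off the estimator. Their bound does not say whether these parts are correct. We take up this question, with three aims:

- Finding the exact asymptotic risk of the learned parts, and comparing it with that of the best possible estimator.
- Understanding what happens to the parts when the target lies outside the hypothesis space.
- Determining how much can be gained by changing the kernel.

The main outcome is a sharp minimax theorem. In the plane, for Gaussian kernels of width $\sigma$ mixed with weight $\gamma$, the best possible mean squared error for either part, over targets of norm at most $R$, is
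$$
(8+o(1))\,\gamma(1-\gamma)\,\frac{R^2}{\sigma^2}\left(\frac{\log\log n}{\log n}\right)^2 .
$$
Halving the root mean squared error thus requires squaring the sample size.

The difficulty comes from harmonic fields, such as uniform flows, which on a bounded window are both curl-free and divergence-free. This ambiguity is classical. It has counterparts in the ambiguous modes of polarization maps (Bunn et al, 2003) and in regional geomagnetic field separation (Huang et al, 2026). Gaussian kernels remove it in principle, because their fields are analytic and hence determined by their values in the window. We measure how much of it survives in a finite sample.

Several works analyze kernel methods for the decomposition, using the kernels of Narcowich and Ward (1994). Error bounds for the parts are known on the sphere (Fuselier and Wright, 2009), for data covering the whole space (Fisher et al, 2024), and on bounded domains when a boundary condition is imposed on one part (Fuselier and Wright, 2017). In each of these settings the ambiguity is absent. Sun et al (2026) prove direct and inverse estimates for interpolating the field itself with Sobolev kernels. Berlinghieri et al (2023) use the corresponding Gaussian process model to infer the divergence and vorticity of ocean currents, which are local quantities. In learning theory, optimal rates for vector-valued algorithms are known under source conditions (Caponnetto and De Vito, 2007; Meunier et al, 2024). Bounds in the kernel norm would transfer to the parts, but none tends to zero uniformly on a ball of the hypothesis space. We know of no earlier minimax rate for the present problem.

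The proofs borrow several ideas. Testing between two opposite targets is the standard way to bound from below the risk for a linear functional (Donoho, 1994). Truncating an analytic function at a degree set by the noise is the basis of stable extrapolation (Demanet and Townsend, 2019; Batenkov et al, 2019). Christoffel functions at frequency zero govern the estimation of the mean of a stationary sequence (Grenander and Szegő, 1958). The step specific to our problem is an explicit splitting of the Helmholtz projection into a differential operator, which the data determine, and a residual, which they do not see.

The paper is organized as follows. Sect. 2 sets up the problem. Sect. 3 contains the results for Gaussian kernels, Sect. 4 treats other radial kernels, and Sect. 5 concludes. All proofs are in the appendix.

## 2 Learning Vector Fields with Kernels: Basic Concepts

### 2.1 Divergence-free and Curl-free Kernels

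Let $d\ge2$ and $\phi(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}w(|\omega|)\,d\omega$, where the *spectral density* $w\ge0$ satisfies $0<\int(1+|\omega|^2)w(|\omega|)\,d\omega<\infty$. For $0<\gamma<1$ we consider the translation invariant kernels
$$
\Gamma_{cf}=-\nabla\nabla^\top\phi,\qquad \Gamma_{df}=(\nabla\nabla^\top-\Delta I)\phi,\qquad \Gamma_\gamma=\gamma\Gamma_{df}+(1-\gamma)\Gamma_{cf}. \tag{1}
$$
The *Gaussian case* is $\phi(x)=e^{-|x|^2/2\sigma^2}$, which gives the kernels used by Baldassarre et al (2011).

Set $d\nu=|\omega|^2w(|\omega|)\,d\omega$, $P=\omega\omega^\top/|\omega|^2$ and $Q=I-P$. The reproducing kernel Hilbert space $\mathcal H$ of $\Gamma_\gamma$ consists of the fields
$$
f(x)=\int e^{i\omega\cdot x}F(\omega)\,d\nu,\qquad\text{with}\qquad \|f\|_\gamma^2=\int\Big(\frac{|PF|^2}{1-\gamma}+\frac{|QF|^2}{\gamma}\Big)d\nu, \tag{2}
$$
where $F\in L^2(\nu;\mathbb C^d)$ and $F(-\omega)=\overline{F(\omega)}$. We call $F$ the *amplitude* of $f$. The reproducing property holds because $\Gamma_\gamma(\cdot-x)e$ has amplitude $e^{-i\omega\cdot x}((1-\gamma)P+\gamma Q)e$ for $e\in\mathbb R^d$. Different weights $\gamma$ give equivalent norms.

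The curl-free part $\Pi f$ is the field with amplitude $PF$, and $f-\Pi f$ is divergence-free. This is the usual Helmholtz decomposition on $\mathbb R^d$. It depends on neither $\gamma$ nor $\phi$.

### 2.2 The Decomposition Problem

The window $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. The training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is given by $y_i=f(x_i)+\xi_i$. The inputs are drawn independently from a distribution $\rho$ on $\mathcal X$ whose density is bounded away from zero. The $\xi_i$ are $\mathcal N(0,\tau^2I)$ with $\tau>0$, independent of each other and of the inputs.

Writing $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, we study the minimax risk
$$
\mathcal M_n=\inf_{\hat u}\ \sup_{\|f\|_\gamma\le R}\mathbb E\|\hat u-\Pi f\|_\rho^2, \tag{3}
$$
where $R>0$ is fixed and $\hat u$ ranges over all estimators. As usual, $a_n\sim b_n$ means that the ratio tends to one, and $a_n\asymp b_n$ that it stays between two positive constants.

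**Remark 1.** The estimator in (3) may know all the parameters of the problem. Lower bounds on $\mathcal M_n$ also apply to any procedure that selects its kernel, weight or regularization by cross-validation.

## 3 Learning the Decomposition with Spectral Regularization

We first recall the algorithms. Then we give their exact risk in the Gaussian case, and finally we consider targets outside $\mathcal H$.

### 3.1 Spectral Filters

The learner uses a fixed weight $\tilde\gamma\in(0,1)$, which may differ from $\gamma$. Let $\mathbf\Gamma$ be the $nd\times nd$ kernel matrix of $\Gamma_{\tilde\gamma}$, and let $\mathbf Y$ be the vector of outputs. A filter $g_\lambda$ gives coefficients $(c_1,\dots,c_n)=\frac1n g_\lambda(\mathbf\Gamma/n)\mathbf Y$ and the estimates
$$
f_{\mathbf z}=\sum_{i=1}^n\Gamma_{\tilde\gamma}(\cdot-x_i)c_i,\qquad \Pi f_{\mathbf z}=(1-\tilde\gamma)\sum_{i=1}^n\Gamma_{cf}(\cdot-x_i)c_i .
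$$

**Definition 1.** A filter is *admissible* if there is a constant $C$ such that, for all small $\lambda>0$ and all $0\le s\le\|\Gamma_{\tilde\gamma}(0)\|$,
$$
|sg_\lambda(s)|\le C,\qquad |g_\lambda(s)|\le C/\lambda,\qquad |1-sg_\lambda(s)|\sqrt s\le C\sqrt\lambda . \tag{4}
$$

These are the filters of qualification at least $1/2$ in (Bauer et al, 2007; Baldassarre et al, 2011). They include Tikhonov regularization, its iterated version, truncated singular value decomposition, L2 boosting and accelerated L2 boosting. Throughout, the filter is admissible and
$$
\lambda=\lambda_n\asymp n^{-\theta}\qquad\text{for a fixed }0<\theta\le1 .
$$

### 3.2 Exact Risk for Gaussian Kernels

The weights enter the results through
$$
t_\gamma=\frac{1-\gamma}{1+(d-2)\gamma},\qquad \kappa(\gamma,\tilde\gamma)=(1-\gamma)(1-t_{\tilde\gamma})^2+(d-1)\gamma\,t_{\tilde\gamma}^2 . \tag{5}
$$
The rate is given by
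$$
L_n=\frac{\log n}{\log\log n},\qquad \delta_n=\frac{(d/2+1)!}{\sigma^2}\Big(\frac{2}{L_n}\Big)^{d/2+1}, \tag{6}
$$
where the factorial is defined through Euler's gamma function. We can now state the main result.

**Theorem 1.** *In the Gaussian case,*
$$
\mathcal M_n\sim\kappa(\gamma,\gamma)R^2\delta_n=\frac{(d-1)\gamma(1-\gamma)}{1+(d-2)\gamma}\,R^2\delta_n .
$$

The next theorem shows that every admissible filter attains this risk when $\tilde\gamma=\gamma$ and $\theta=1$, and gives the price of any other choice.

**Theorem 2.** *In the Gaussian case,*
$$
\sup_{\|f\|_\gamma\le R}\mathbb E\|\Pi f_{\mathbf z}-\Pi f\|_\rho^2\sim\theta^{-(d/2+1)}\kappa(\gamma,\tilde\gamma)R^2\delta_n . \tag{7}
$$
*To leading order the error is a uniform flow: there are nonrandom linear maps $U_n:\mathcal H\to\mathbb R^d$ such that*
$$
\sup_{\|f\|_\gamma\le R}\ \sup_{x\in\mathcal X}\mathbb E|\Pi f(x)-\Pi f_{\mathbf z}(x)-U_nf|^2=o(\delta_n). \tag{8}
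$$
*For the whole field, in contrast,*
$$
\sup_{\|f\|_\gamma\le R}\mathbb E\|f_{\mathbf z}-f\|_\rho^2\le n^{-\theta+o(1)} . \tag{9}
$$

Three comments are in order. First, (9) is the familiar behavior of Gaussian kernels. Here it shows that the errors of the two parts cancel, so that (7) also holds for the divergence-free part, and a small test error says little about either. Second, the choice $\lambda_n\asymp n^{-1/2}$ of Baldassarre et al (2011) is optimal in rate and loses exactly a factor $2^{d/2+1}$. Third, a wrong weight only changes the constant, since
$$
\kappa(\gamma,\tilde\gamma)=\kappa(\gamma,\gamma)+(1+(d-2)\gamma)(t_{\tilde\gamma}-t_\gamma)^2 .
$$
In the plane this equals $\gamma(1-\gamma)+(\gamma-\tilde\gamma)^2$.

The same constant appears in the Bayesian version of the problem.

**Corollary 1.** *In the Gaussian case, let $f=u+v$, where $u$ and $v$ are independent centered Gaussian processes with covariances $(1-\gamma)\Gamma_{cf}$ and $\gamma\Gamma_{df}$. With probability tending to one,*
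$$
\operatorname{Cov}(u(x),u(x')\mid\mathbf z)=\kappa(\gamma,\gamma)\,\delta_n\,(I+o(1))\qquad\text{uniformly in }x,x'\in\mathcal X .
$$

### 3.3 Targets Outside the Hypothesis Space

One might expect the learned parts to converge for any smooth and rapidly decaying target, since the Helmholtz theorem asks for no more. This is false, even for a Gaussian dipole. We denote by $x^1$ the first coordinate of $x$, and by $e_1$ the first basis vector.

**Theorem 3.** *In the Gaussian case, take the curl-free target $f=\nabla\big(x^1e^{-|x|^2/2\sigma_0^2}\big)$. Let $\mathcal D_n=\mathbb E\|f_{\mathbf z}-\Pi f_{\mathbf z}\|_\rho^2$ be the energy of the learned divergence-free part.*

1. *For every $\sigma_0>0$ we have $\mathbb E\|f_{\mathbf z}-f\|_\rho^2\le n^{-\theta+o(1)}$.*
2. *If $\sigma_0>\sigma/\sqrt2$, then $\mathcal D_n\to0$.*
3. *For almost every $\sigma_0<\sigma/\sqrt2$ the sequence $\mathcal D_n$ is unbounded. More precisely,*
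$$
\limsup_{n\to\infty}\mathcal D_n^{1/L_n}=\Big(\frac{\sigma^2}{\sigma_0^2}-1\Big)^{\theta}.
$$

**Remark 2.** This differs from the Runge phenomenon for Gaussian interpolation (Platte and Driscoll, 2005), because the fitted field converges rapidly. Only its parts diverge.

**Remark 3.** The gradient of a Gaussian of variance $\sigma_0^2$ likewise belongs to $\mathcal H$ exactly when $\sigma_0^2>\sigma^2/2$. The first vector field experiment of Baldassarre et al (2011) has $\sigma_0^2=0.45$ and $\sigma^2/2=0.32$, so its target is in $\mathcal H$.

## 4 Other Radial Kernels

We now ask whether another kernel can remove the logarithm. Let $W_\beta(r)=e^{-|r|^\beta}$ for $0<\beta<\infty$, and let $W_\infty$ be the indicator of $[-1,1]$. We say that $\phi$ has *type* $\beta$ if, for some positive constants $c$ and $C$,
$$
c\,W_\beta(Cr)\le w(r)\le C\,W_\beta(cr)\qquad\text{for all }r\ge0. \tag{10}
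$$
The inverse multiquadrics $(1+|x|^2)^{-a}$ with $a>d/2$ have type $1$. The Gaussian has type $2$, and kernels of type $\infty$ are band-limited.

**Theorem 4.** *If $\phi$ has type $\beta$, then*
$$
\mathcal M_n\asymp\begin{cases}1,&0<\beta<1,\\[2pt] (\log\log n)^{-(d+2)},&\beta=1,\\[2pt] L_n^{-(d+2)(1-1/\beta)},&1<\beta\le\infty .\end{cases}
$$
*Every estimator of Sect. 3.1 attains these orders. The lower bounds need only the first inequality in (10). In particular, $\mathcal M_n\ge cL_n^{-(d+2)}$ for large $n$ whenever $w$ is bounded away from zero near the origin.*

For Matérn kernels, therefore, no estimator of the parts is consistent on the ball. This is the classical ambiguity, and for such kernels it is implicit in Lemma 1 of (Fuselier and Wright, 2017). The content of the theorem lies in the range $\beta\ge1$, where the parts are identifiable.

## 5 Conclusion

We studied the Helmholtz decomposition produced by spectral filtering on a bounded window. With Gaussian kernels it is asymptotically minimax, including the constant, yet it converges only logarithmically. The slow rate persists for the other standard analytic radial kernels. When the kernel is too wide, the parts can diverge although the field is predicted well.

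The results are asymptotic, and the lower order terms depend on the window. They do not rule out good reconstructions when the window contains nearly all the sources and vortices of the field. We leave open whether Theorem 3 holds for every $\sigma_0<\sigma/\sqrt2$ with a true limit, and whether parameters chosen by cross-validation attain the constant of Theorem 1.

## Appendix: Proofs

We translate so that $0\in\mathcal X$, and we take $n$ large. We write $L=L_n$, $t=t_{\tilde\gamma}$, $\tilde\kappa=\kappa(\tilde\gamma,\tilde\gamma)$ and $\Pi_xh=\Pi h(x)$. Unless stated otherwise, norms and adjoints on $\mathcal H$ refer to $\|\cdot\|_{\tilde\gamma}$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on polynomial degrees, on $x\in\mathcal X$ or on $h\in\mathcal H$.

Until the proof of Theorem 4, $\phi$ has type $\beta\ge1$, and we set $b=1-1/\beta$. We often use that $C^m=n^{o(1)}$ and $m^m=n^{a+o(1)}$ when $m\sim aL$.

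### Appendix A: Sampling and Residual Operators

**Sampling.** Let $Sh=(h(x_1),\dots,h(x_n))$, and give $(\mathbb R^d)^n$ the norm $\|\mathbf y\|^2=\frac1n\sum_i|y_i|^2$. Then $SS^*=\mathbf\Gamma/n$ and
$$
f_{\mathbf z}=VSf+V\xi,\qquad\text{where } V=S^*g_\lambda(SS^*)=g_\lambda(S^*S)S^* .
$$
Define $N(h)=\|h\|+\lambda^{-1/2}\|Sh\|$. By (4) and the spectral theorem,
$$
\|VS\|\le C,\qquad N(V\mathbf y)\le C\lambda^{-1/2}\|\mathbf y\|,\qquad N(h-VSh)\le C\|h\| . \tag{11}
$$
If a linear map $B:(\mathbb R^d)^n\to\mathbb R^d$ depends only on the inputs $\mathbf x$, then
$$
\mathbb E(|B\xi|^2\mid\mathbf x)\le d\tau^2\|B\|^2/n\le C\lambda\|B\|^2 . \tag{12}
$$
Suppose now that a linear map $A:\mathcal H\to\mathbb R^d$ satisfies $|Ah|\le\eta N(h)$ for all $h$. Then (11) and (12) give, for $f\in\mathcal H$,
$$
\mathbb E\big(|A(f-f_{\mathbf z})|^2\mid\mathbf x\big)\le C\eta^2(1+\|f\|^2). \tag{13}
$$
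When $A$ is $\Pi_x$ or evaluation at $x$, we can always take $\eta=C$. A set of inputs of probability at most $1/n$ therefore contributes at most $C(1+\|f\|^2)/n$ to the risks.

**Taylor remainders.** By (10), $\int|\omega|^{2k}d\nu\le C^kk^{2k/\beta}$ for $k\ge1$. Let $h\in\mathcal H$ have amplitude $H$, and let $q$ be its Taylor polynomial of degree $k-1$ at $x$. By Cauchy–Schwarz,
$$
|h(x')-q(x')|\le\frac{|x'-x|^k}{k!}\int|\omega|^k|H|\,d\nu\le (C|x'-x|)^kk^{-bk}\|h\| . \tag{14}
$$

**The residual operator.** Let $\mu$ be the image of $\nu/d$ under $\omega\mapsto|\omega|^2$. By rotation invariance, every polynomial $p$ satisfies
$$
\int p(|\omega|^2)P\,d\nu=I\int p\,d\mu,\qquad \int p(|\omega|^2)Q\,d\nu=(d-1)I\int p\,d\mu . \tag{15}
$$
The Christoffel function of $\mu$ at the origin is
$$
\Lambda_m=\min\Big\{\int p^2d\mu:\ \deg p\le m,\ p(0)=1\Big\}.
$$
Its minimizer $p_m(s)=\sum_jp_{m,j}s^j$ satisfies
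$$
\int p_m\,q\,d\mu=\Lambda_m\,q(0)\qquad\text{whenever }\deg q\le m. \tag{16}
$$
For $h$ with amplitude $H$, define
$$
U_{m,x}h=\int e^{i\omega\cdot x}p_m(|\omega|^2)(P-tI)H\,d\nu,\qquad D_{m,x}=\Pi_x-U_{m,x}.
$$
The symbol of $D_{m,x}$ is $tp_mI+(1-p_m)P$. It is a polynomial in $\omega$, because $1-p_m(|\omega|^2)$ is divisible by $|\omega|^2$. Explicitly,
$$
D_{m,x}h=t\,h(x)+\sum_{j=1}^mp_{m,j}\Big[t(-\Delta)^jh+(-\Delta)^{j-1}\nabla\operatorname{div}h\Big](x). \tag{17}
$$

### Appendix B: Proofs

We need three lemmas. The first estimates $\Lambda_m$ by standard methods of weighted approximation. Put $\ell_m=m^b$ if $\beta>1$, and $\ell_m=\log m$ if $\beta=1$.

We use the following Markov–Bernstein inequality. For $1\le\beta<\infty$, $m\ge2$ and every polynomial $q$ of degree at most $m$,
$$
\sup_{\mathbb R}|q'|W_\beta\le C\ell_m\sup_{\mathbb R}|q|W_\beta . \tag{18}
$$
It is due to Freud (1977) for $\beta\ge2$, to Levin and Lubinsky (1987) for $1<\beta<2$, and to Nevai and Totik (1986) for $\beta=1$.

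**Lemma 1.** *We have $\Lambda_m\asymp\ell_m^{-(d+2)}$. In the Gaussian case,*
$$
\Lambda_m=\sigma^{-2}\binom{m+d/2+1}{m}^{-1}\sim\sigma^{-2}(d/2+1)!\;m^{-(d/2+1)} .
$$

*Proof.* In the Gaussian case $\mu$ has mass $\sigma^{-2}$, and its density is proportional to $s^{d/2}e^{-\sigma^2s/2}$. Let $\mathcal L_j(s)$ be the Laguerre polynomial of degree $j$ and parameter $d/2$, evaluated at $\sigma^2s/2$. These polynomials are orthogonal for $\mu$, and $\mathcal L_j(0)=\sigma^2\int\mathcal L_j^2d\mu=\binom{j+d/2}{j}$ (Szegő, 1975, Sect. 5.1). By (16),
$$
p_m/\Lambda_m=\sigma^2\sum_{j\le m}\mathcal L_j . \tag{19}
$$
Evaluating at zero gives the formula.

In general, $\Lambda_m$ is a constant times the minimum of $\int_{\mathbb R}q(r)^2|r|^{d+1}w(|r|)\,dr$ over even polynomials $q$ of degree at most $2m$ with $q(0)=1$. This minimum is monotone in $w$, and dilating $w$ multiplies it by a constant. We may therefore take for $w$ any fixed power of $W=W_\beta$.

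For $\beta=\infty$, Müntz's distance formula gives the claim:
$$
\min_{\deg p\le m,\ p(0)=1}\int_0^1p(s)^2s^{d/2}ds=\frac1{d/2+1}\prod_{j=1}^m\Big(\frac{j}{j+d/2+1}\Big)^2\asymp m^{-(d+2)} .
$$

Let $\beta<\infty$. For the lower bound take $w=W^2$, and let $r_0\ge0$ maximize $|q|W$. The maximum is at least $1$. On the interval $[r_0-c/\ell_m,r_0]\subset[-1,r_0]$ we have $W\ge W(r_0)/e$, so (18) gives $|q'|\le C\ell_m|q(r_0)|$ there. For small $c$ it follows that $|q|\ge|q(r_0)|/2$, and hence $|q|W\ge1/(2e)$, on this interval. The integral of $|r|^{d+1}$ over it is at least a constant times $\ell_m^{-(d+2)}$.

For the upper bound, let $m$ be odd. We construct an odd polynomial $v$ of degree at most $m$ such that
$$
\ell:=v'(0)\asymp\ell_m,\qquad |v|W\le1\ \text{ on }\mathbb R,\qquad |v(r)|\le2\ell|r|\ \text{ for }|r|\le1/\ell .
$$

- For $\beta>1$, take $v(r)=\pm T_m(r/m^{1/\beta})$, where $T_m$ is the Chebyshev polynomial. For $|y|\le1$ we have $|T_m(y)|\le\min(1,m|y|)$. For $|y|\ge1$ we have $|T_m(y)|\le(2|y|)^m\le e^{m|y|^\beta}$.
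- For $\beta=1$, take $v(r)=\operatorname{Im}\prod_{j=1}^m\big(1+\frac{ir}{2j}\big)$. Then $\ell=\sum_{j\le m}\frac1{2j}$ and $|v(r)|\le e^{\ell|r|}-1$. Moreover $v(r)^2\le\sinh(\pi r/2)/(\pi r/2)\le e^{2|r|}$.

Now take $q(r)=(v(r)/(\ell r))^{d+2}$ and $w=W^{2d+4}$. Then $q^2w\le C\min(1,|\ell r|^{-2d-4})$, so $\Lambda_{(d+2)m}\le C\ell_m^{-(d+2)}$. Since $\Lambda_m$ is nonincreasing, the bound follows for all degrees. ∎

The second lemma computes the norm of the residual, and shows that the fields attaining it are almost invisible in the window.

**Lemma 2.** *(a) We have $\sup_{\|f\|_\gamma\le1}|U_{m,x}f|^2=\kappa(\gamma,\tilde\gamma)\Lambda_m$ and $U_{m,x}U_{m,x}^*=\tilde\kappa\Lambda_mI$.*

*(b) Let $m\ge1$, $e\in\mathbb R^d$ and $h=U_{m,0}^*e$. Then, on $\mathcal X$,*
$$
|h|+|\Pi h-\tilde\kappa\Lambda_me|\le\min\big(C^mm^{-2bm},\ C\exp(-cm)\big)\,\|h\| .
$$

*Proof.* By (2), the adjoint of $U_{m,x}$ for the norm $\|\cdot\|_\gamma$ sends $e$ to the field with amplitude
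$$
\exp(-i\omega\cdot x)\,p_m(|\omega|^2)\big[(1-\gamma)(1-t)P-\gamma tQ\big]e .
$$
Applying $U_{m,x}$ to this field and using (15) gives $\kappa(\gamma,\tilde\gamma)\Lambda_me$. This proves the first claim of (a), and the case $\gamma=\tilde\gamma$ gives the second.

For $\gamma=\tilde\gamma$ and $x=0$, the definition of $t$ reduces this amplitude to
$$
\frac{\tilde\kappa}{d-1}\,p_m(|\omega|^2)\,(d\,P-I)e .
$$
Thus $\Pi h$ has amplitude $\tilde\kappa\,p_m(|\omega|^2)Pe$. By (15) and (16), $h(0)=0$ and $\Pi h(0)=\tilde\kappa\Lambda_me$. Both fields are even, so their derivatives of odd order vanish at $0$. In polar coordinates, a derivative of order $2j$ at $0$ is a multiple of $\int s^jp_m\,d\mu$, which is zero for $1\le j\le m$. Hence $h$ and $\Pi h-\Pi h(0)$ vanish to order at least $2m$ at the origin. The first bound follows from (14) with $k=2m$.

For the second, fix $x\in\mathcal X$. By (10) and Cauchy–Schwarz, $h(\zeta x)$ and $\Pi h(\zeta x)-\Pi h(0)$ are holomorphic in $\zeta$, and bounded by $C\|h\|$, in a strip $|\operatorname{Im}\zeta|<c$ that does not depend on $x$. Map the strip conformally onto the unit disc, fixing $0$, and apply Schwarz's lemma at the image of $\zeta=1$. ∎

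The third lemma shows that the data control the differential part.

**Lemma 3.** *There are events $G_n$, depending only on the inputs and of probability at least $1-1/n$, on which the following hold for all $x\in\mathcal X$ and $h\in\mathcal H$.*

*(a) If $\beta>1$, then $|h(x)|\le n^{-\theta/2+o(1)}N(h)$.*

*(b) If $m\sim aL$ with $a>0$ and $4ab<\theta$, then $|D_{m,x}h|\le n^{-c}N(h)$ for some $c=c(a)>0$.*

*Proof.* We use an elementary fact, which follows by expansion in Legendre polynomials. Given a cube of fixed side inside a fixed ball, the coefficients of a polynomial of degree at most $k$, $k\ge1$, are bounded by $C^k$ times its $L^2$ norm on the cube.

*Step 1: derivatives from samples.* Take a cubic grid of mesh $(\log n)^{-3}$. Let $G_n$ be the event that every cell contained in $\mathcal X$ holds at least $cn(\log n)^{-3d}$ inputs. For small $c$, Chernoff's inequality and a union bound show that it has the stated probability.

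Fix an axis-parallel cube $B\subset\mathcal X$ and a number $r\in(0,1]$. By convexity, the cube $B'=x+r(B-x)$ lies in $\mathcal X$. Let $1\le k\le\log n$, and let $q$ be the Taylor polynomial of $h$ at $x$ of degree $k-1$.

Markov's polynomial inequality gives $|\nabla q|\le Ck^2r^{-1}\sup_{B'}|q|$ on $B'$. So, for $n\ge n_0(r)$, we have $|q|\ge\frac12\sup_{B'}|q|$ on a whole cell inside $B'$. On $G_n$ this cell contains an input with $|h(x_i)|\le C(\log n)^{3d/2}\|Sh\|$. Using (14) at this input bounds $\sup_{B'}|q|$. Applying the elementary fact to $y\mapsto q(x+ry)$ on $B-x$, we obtain
$$
r^{|\alpha|}\frac{|\partial^\alpha h(x)|}{\alpha!}\le C_0^k\Big[(\log n)^{3d/2}\|Sh\|+r^kk^{-bk}\|h\|\Big],\qquad|\alpha|<k, \tag{20}
$$
where $C_0\ge3$ does not depend on $r$.

*Step 2: the coefficients of $p_m$.* Let $A=cm^{1/\beta}$ with $c$ small, so that $w\ge ce^{-m}$ on $[0,A]$. Since $\Lambda_m\le\Lambda_0$, we have $\int_{1/2}^1p_m(A^2y^2)^2dy\le Ce^m$. The elementary fact gives $|p_{m,j}|\le C^mm^{-2j/\beta}$. Inserting this in (17), and using $\alpha!\le(2m)^{|\alpha|}$ for $|\alpha|\le2m$, we get
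$$
|D_{m,x}h|\le C^mm^{2bm}\max_{|\alpha|\le2m}\frac{|\partial^\alpha h(x)|}{\alpha!}. \tag{21}
$$

*Step 3: choice of $r$ and $k$.* If $\beta>1$, take $r=1$ and $k=\lceil L/b\rceil$. The right side of (20) is at most $n^{-\theta/2+o(1)}N(h)$, which proves (a). In (b) we have $2m<k$ and $C^mm^{2bm}=n^{2ab+o(1)}$, so (21) gives the claim.

If $\beta=1$, take $r=1/(2C_0)$ and $k=\lfloor\theta\log n/(4\log C_0)\rfloor$. The right side of (20) is at most $n^{-c}N(h)$. Since $b=0$, $2m<k$ and $C^mr^{-2m}=n^{o(1)}$, (b) follows again. ∎

For Gaussian kernels, Lemmas 2 and 3 meet at the degree $\theta L/2$. This is what produces sharp constants.

**Proposition 1.** *In the Gaussian case there are integers $M=M_n\sim\theta L/2$ and numbers $\eta_n\to0$ with the following property. On $G_n$, the map $U_n=U_{M,0}$ satisfies, for all $x\in\mathcal X$ and $h\in\mathcal H$,*
$$
|\Pi_xh-U_nh|\le\eta_n\sqrt{\delta_n}\,N(h),\qquad \|SU_n^*\|\le\eta_n\sqrt{\lambda\delta_n}. \tag{22}
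$$

*Proof.* Fix $0<\varepsilon<1/2$, and set
$$
m=\lfloor(1-\varepsilon)\theta L/2\rfloor,\qquad M=\lfloor(1+\varepsilon)\theta L/2\rfloor,\qquad U=U_{M,0}.
$$
Since $b=1/2$, Lemma 2(b) gives, with $c=c(\varepsilon)>0$,
$$
\|SU^*\|\le n^{-c}\sqrt\lambda,\qquad \Pi_xU^*=\tilde\kappa\Lambda_MI+O(n^{-c}).
$$
In particular $N(U^*e)\le C|e|$, so Lemma 3(b) gives $D_{m,x}U^*=O(n^{-c})$. Hence $U_{m,x}U^*=\tilde\kappa\Lambda_MI+O(n^{-c})$. Together with Lemma 2(a), this yields
$$
(U_{m,x}-U)(U_{m,x}-U)^*=\tilde\kappa(\Lambda_m-\Lambda_M)I+O(n^{-c}).
$$
By Lemma 1, the right side has norm at most $C\varepsilon\delta_n$ for $n\ge n_0(\varepsilon)$, with $C$ independent of $\varepsilon$. Since $\Pi_x-U=D_{m,x}+(U_{m,x}-U)$, both inequalities in (22) hold for large $n$ with $C\sqrt\varepsilon$ in place of $\eta_n$. Now let $\varepsilon$ tend to zero slowly enough with $n$. ∎

We can now prove the results of Sect. 3.2.

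**Proof of Theorem 2.** We work on $G_n$, since its complement contributes $O(1/n)$. From $VS=S^*V^*$ and $V=S^*g_\lambda(SS^*)$, the second inequality in (22) gives
$$
\|U_nVS\|\le C\eta_n\sqrt{\delta_n},\qquad \|U_nV\|\le C\eta_n\sqrt{\delta_n/\lambda}.
$$
Now write
$$
\Pi_x(f-VSf)-U_nf=(\Pi_x-U_n)(f-VSf)-U_nVSf,\qquad \Pi_xV=(\Pi_x-U_n)V+U_nV .
$$
By (11) and (22),
$$
|\Pi_x(f-VSf)-U_nf|\le C\eta_n\sqrt{\delta_n}\,\|f\|,\qquad \|\Pi_xV\|\le C\eta_n\sqrt{\delta_n/\lambda}. \tag{23}
$$
With (12), this proves (8). By Lemma 2(a), the supremum of $|U_nf|^2$ over $\|f\|_\gamma\le R$ is $\kappa(\gamma,\tilde\gamma)R^2\Lambda_M$. By Lemma 1, $\Lambda_M\sim\theta^{-(d/2+1)}\delta_n$. So (7) follows from (8). Finally, (9) follows from Lemma 3(a) and (13). ∎

**Proof of Theorem 1.** The upper bound is (7) with $\tilde\gamma=\gamma$ and $\theta=1$. We prove the lower bound in a form valid for every type $\beta\ge1$.

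Set $\tilde\gamma=\gamma$, $h=U_{m,0}^*e_1$ and $f_*=Rh/\|h\|$. If $\beta>1$, take $m\sim aL$ with $4ab>1$. If $\beta=1$, take $m=\lceil C\log n\rceil$ with $C$ large. By Lemma 2, uniformly on $\mathcal X$,
$$
f_*=o(n^{-1/2}),\qquad \Pi f_*=R\sqrt{\kappa(\gamma,\gamma)\Lambda_m}\;e_1+o(n^{-1/2}).
$$
Let $\mathbb P_\pm$ be the laws of the data under $\pm f_*$. Their Kullback–Leibler divergence is $2n\|f_*\|_\rho^2/\tau^2\to0$, so $\int\min(d\mathbb P_+,d\mathbb P_-)\to1$ by Pinsker's inequality. Every estimator satisfies
$$
\|\hat u-\Pi f_*\|_\rho^2+\|\hat u+\Pi f_*\|_\rho^2\ge2\|\Pi f_*\|_\rho^2 .
$$
Integrate this against $\min(d\mathbb P_+,d\mathbb P_-)$. Since $n\Lambda_m\to\infty$ by Lemma 1, we obtain
$$
\mathcal M_n\ge(1-o(1))\,\kappa(\gamma,\gamma)R^2\Lambda_m . \tag{24}
$$
In the Gaussian case, let $a\downarrow1/2$ and apply Lemma 1. ∎

**Proof of Corollary 1.** Take $\tilde\gamma=\gamma$ and $\lambda=\tau^2/n$. By Gaussian conditioning, the posterior covariance is
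$$
\Pi_x\big(I-S^*(SS^*+\lambda)^{-1}S\big)\Pi_{x'}^*=(\Pi_xJ)(\Pi_{x'}J)^*,\qquad J=\sqrt\lambda\,(S^*S+\lambda)^{-1/2}.
$$
The spectral theorem gives $N(Jh)\le2\|h\|$ and $\|h-Jh\|\le\lambda^{-1/2}\|Sh\|$. By (22), both $(\Pi_x-U_n)J$ and $(I-J)U_n^*$ have norm $o(\sqrt{\delta_n})$ on $G_n$. So $\Pi_xJ=U_n+o(\sqrt{\delta_n})$ uniformly in $x$. The covariance is therefore $U_nU_n^*+o(\delta_n)$, and Lemmas 1 and 2(a) conclude the proof. ∎

Next we consider targets outside $\mathcal H$.

**Proof of Theorem 3.** *Step 1: expansion of the target.* Put $z=1-\sigma^2/\sigma_0^2$ and
$$
\varphi_j=\nabla\Big[x^1\,e^{-|x|^2/2\sigma^2}\,\frac{(|x|^2/2\sigma^2)^j}{j!}\Big].
$$
Then $f=\sum_jz^j\varphi_j$, $\sum_j\varphi_j=e_1$ and $\sup_{\mathcal X}|\varphi_j|\le C^{j+1}/j!$. For $|z|<1$, the field $f$ belongs to $\mathcal H$ and has amplitude
$$
\sigma^2(1-z)^{-d/2-1}\exp\Big(-\frac{z}{1-z}\,\frac{\sigma^2|\omega|^2}{2}\Big)Pe_1=\sigma^2\sum_jz^j\mathcal L_j(|\omega|^2)Pe_1 ,
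$$
by the generating function of the Laguerre polynomials. Claim 2 therefore follows from Theorem 2. Comparing coefficients shows that $\varphi_j$ has amplitude $\sigma^2\mathcal L_j(|\omega|^2)Pe_1$, so $\|\varphi_j\|\le C(1+j)^{d/4}$.

*Step 2: upper bounds.* Let $M$ be as in Proposition 1. Fix $0<\varepsilon<1/4$, and put $M'=\lfloor(1+\varepsilon)M\rfloor$. Split $f=f'+f''$ with $f'=\sum_{j\le M'}z^j\varphi_j$. Uniformly for $z$ in a bounded set,
$$
\|f'\|\le M^C\max(1,|z|)^{M'}=n^{o(1)},\qquad \sup_{\mathcal X}|f''|\le n^{-(1+\varepsilon)\theta/2+o(1)}=o(\sqrt\lambda).
$$
By (11), $N(VSf'')=o(1)$. Now write
$$
f-f_{\mathbf z}=f''-VSf''+(f'-VSf'-V\xi).
$$
Apply Lemma 3(a) to the second term, and Lemma 3(a) with (13) to the third. This proves claim 1.

By (11) and (12) we also have $\mathcal D_n\le C(1+\|f'\|^2)$. Letting $\varepsilon\to0$, we get $\limsup\mathcal D_n^{1/L}\le|z|^\theta$ for every $z<-1$.

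*Step 3: the filter responds to a degree close to $M$.* By (19), the curl-free field $\psi_k=\sum_{j\le k}\varphi_j$ has amplitude $p_k(|\omega|^2)Pe_1/\Lambda_k$. Let $M/2\le k\le M$. Then $\|\psi_k\|\le C\delta_n^{-1/2}$, and $\psi_k=e_1+o(1)$ on $\mathcal X$. By (15) and (16),
$$
U_n\psi_k=(1-t)(\Lambda_M/\Lambda_k)\,e_1 .
$$
Define the numbers
$$
a_j=\mathbb E\int\langle\Pi_xVS\varphi_j,e_1\rangle\,d\rho(x),
$$
which depend on $n$ but not on $z$. They satisfy $|a_j|\le C(1+j)^{d/4}$. Applying (23) to $\psi_k$, and noting that the complement of $G_n$ contributes $O(\|\psi_k\|/n)$, we find
$$
\sum_{j\le k}a_j=1-(1-t)\Lambda_M/\Lambda_k+o(1).
$$
The values of this sum at $k=\lfloor(1-\varepsilon)M\rfloor$ and at $k=M$ differ by $(1-t)\big(1-(1-\varepsilon)^{d/2+1}\big)+o(1)$. Hence
$$
|a_j|\ge c(\varepsilon)/M\qquad\text{for some }j\text{ with }(1-\varepsilon)M<j\le M. \tag{25}
$$

*Step 4: cancellation is exceptional.* The entire function $A_n(z)=\sum_ja_jz^j$ equals $\mathbb E\int\langle\Pi f_{\mathbf z},e_1\rangle\,d\rho$ for the target with parameter $z$. By claim 1, $|A_n(z)|\le\sqrt{\mathcal D_n}+O(1)$. It thus suffices to show that $\limsup|A_n(z)|^{1/M}\ge|z|$ for almost every $z<-1$.

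Any $z<-1$ for which this fails lies in one of the compact sets
$$
K_i=\big\{z\in[-i,-e^{1/i}]:\ |A_n(z)|\le(e^{-1/i}|z|)^{M}\text{ for all }n\ge i\big\},\qquad i\ge2 .
$$
Suppose that some $K_i$ has positive measure. The polynomial $B_n(\zeta)=\sum_{j\le M'}a_j\zeta^{M'-j}$ has three properties for large $n$.

- On the unit disc, $|B_n|\le M^C$.
- On $K=\{1/z:z\in K_i\}$, $|B_n|\le2e^{-M/i}$. Indeed, $\sum_{j>M'}a_jz^j=o(1)$ uniformly on $K_i$, by Step 2.
- By (25) and Cauchy's estimate, $\max_{|\zeta|=1/2}|B_n|\ge c(\varepsilon)M^{-1}2^{-2\varepsilon M}\ge e^{-2\varepsilon M}$.

The compact set $K\subset(-1,0)$ has positive length, and so positive logarithmic capacity. By the two-constants theorem (Ransford, 1995), there is $c_K>0$ such that
$$
\max_{|\zeta|=1/2}|B|\le\big(\max_K|B|\big)^{c_K}
$$
for every holomorphic $B$ bounded by $1$ on the unit disc. Applying this to $B_n/M^C$ and letting $n\to\infty$ gives $2\varepsilon\ge c_K/i$. Since $K$ does not depend on $\varepsilon$, this is a contradiction for small $\varepsilon$. ∎

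We end with the general radial kernels.

**Proof of Theorem 4.** Let $\beta\ge1$ and $m=\lfloor\theta L/8\rfloor$. By Lemmas 1, 2(a) and 3(b), on $G_n$,
$$
|\Pi_xh|\le|U_{m,x}h|+|D_{m,x}h|\le C\sqrt{\Lambda_m}\,N(h).
$$
By (13), the risk of $\Pi f_{\mathbf z}$ is $O(\Lambda_m)$. The lower bound is (24). By Lemma 1, both bounds have the stated order.

Let $\beta<1$. The upper bound follows from (13) with $\eta=C$. For the lower bound, pick $\beta'\in(\beta,1)$ and a compactly supported Gevrey function $\chi$ of order $1/\beta'$ that equals $1$ near $\mathcal X$. The Fourier transforms of $x^1\chi$ and $x^2\chi$, where $x^2$ is the second coordinate, are $O(\exp(-c|\omega|^{\beta'}))$. Hence the fields
$$
u=\nabla(x^1\chi),\qquad v=\big(\partial_2(x^2\chi),\,-\partial_1(x^2\chi),\,0,\dots,0\big)
$$
belong to $\mathcal H$. The first is curl-free, the second is divergence-free, and both equal $e_1$ on $\mathcal X$. For small $c$, the targets $\pm c(u-v)$ lie in the ball and produce the same distribution of data. Their curl-free parts on $\mathcal X$ are $\pm ce_1$, so $\mathcal M_n\ge c^2$.

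Finally, suppose only that $w\ge w_0=cW_\beta(C\,\cdot)$. A field with amplitude $F$ for $w_0$ has amplitude $Fw_0/w$ for $w$. Its curl-free part is unchanged and its norm does not increase. So the ball for $w$ contains the ball for $w_0$, and the lower bound carries over. The last statement of the theorem is the case $\beta=\infty$. ∎
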